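\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\inv}{{\sim}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\Sat}{\mathrm{Sat}}

\begin{document}

\title{A finite tableau for set-satisfiability in extended fuzzy logic BL with an arbitrary set of truth values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A finite tableau for set-satisfiability}
\institute{}
\maketitle

\begin{abstract}
A set of formulas of BL$_{\triangle\sim}$, basic fuzzy logic with the Baaz connective and the negation $1-x$, is $\K$-satisfiable if some continuous t-norm and some assignment give all its members values in $\K\subseteq[0,1]$. Ku\l acka's tableau for this problem is infinite when the complement of $\K$ has infinitely many components. For every $\K$ we give a sound and complete calculus for finite sets of formulas whose tableaux are finite, have branches of linear length and use only linear constraints with integer coefficients. The rules depend on a finite profile of $\K$, which always exists, although we do not compute it in general. It follows that, for each fixed $\K$, the $\K$-satisfiability of finite sets is NP-complete, unless $\K$ is empty or contains both $0$ and $1$. Only countably many problems arise in this way, and we determine when two of them coincide. These results also hold over every fixed non-empty class of continuous t-norms closed under isomorphism. For infinite sets of formulas, over all continuous t-norms, there are $2^{2^{\aleph_0}}$ different problems, and some of them are not analytic.
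\end{abstract}

\section{Introduction}

When formulas take their values in $[0,1]$, asking for the value $1$ is only one way of asking that a formula be satisfied. One may prescribe any set $\K\subseteq[0,1]$ of acceptable values, and this leads to $\K$-satisfiability (see \cite{BKZ}, \cite{CN}). We study this notion for BL$_{\triangle\sim}$, H\'ajek's logic BL with the Baaz connective and an involutive negation (see \cite{FM}, \cite{Hajek}).

Formulas are built from a countably infinite set of atoms and the constants $\bar0,\bar1$ by the binary connectives $\&,\to,\wedge,\vee$ and the unary connectives $\triangle,\inv$. We abbreviate $\varphi\to\bar0$ to $\neg\varphi$, and $(\varphi\to\psi)\wedge(\psi\to\varphi)$ to $\varphi\leftrightarrow\psi$. A t-norm is a commutative, associative, non-decreasing operation on $[0,1]$ with unit $1$. A continuous t-norm $\star$ has the residuum $x\Rightarrow y=\max\{z:x\star z\le y\}$. A \emph{model} is a continuous t-norm $\star$ together with an assignment $V$ of values in $[0,1]$ to the atoms. Its evaluation $V_\star$ interprets $\bar0,\bar1,\&,\to,\wedge,\vee$ as $0,1,\star,\Rightarrow,\min,\max$. Further, $V_\star(\inv\varphi)=1-V_\star(\varphi)$, and $V_\star(\triangle\varphi)$ is $1$ if $V_\star(\varphi)=1$ and $0$ otherwise.

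A set $\Psi$ of formulas is \emph{$\K$-satisfiable over} a class $\C$ of continuous t-norms if there is a model with $\star\in\C$ and $V_\star(\psi)\in\K$ for all $\psi\in\Psi$. If no class is named, all continuous t-norms are allowed. The main theorem of Ku\l acka \cite{Kul} states that, for arbitrary $\K$, a finite $\Psi$ is $\K$-satisfiable iff a certain tableau has an open branch. The first rule of that tableau has $2^{|I|}$ successors, where $I$ is the set of components of $[0,1]\setminus\K$. If $I$ is infinite, the nodes are infinite too, so the theorem gives no decision procedure for general $\K$. In addition, the models produced in \cite{Kul} are ordinal sums of \emph{affine} copies of the \L ukasiewicz and Product t-norms. Section \ref{s:ex} exhibits a $\K$-satisfiable set with no such model. Our proofs therefore do not use the theorem of \cite{Kul}.

Our main result (Theorem \ref{t:main}) is that for every $\K$ a finite set of formulas is $\K$-satisfiable iff a \emph{finite} tableau with linear constraints is open. This improves on \cite{Kul} in three ways. (1) For each fixed $\K$, even a non-measurable one, the problem is in NP, and it is NP-complete unless $\K=\emptyset$ or $\{0,1\}\subseteq\K$. (2) The calculus covers all continuous t-norms, and more generally any non-empty class of them closed under isomorphism. (3) Different formulas may be assigned different sets from a fixed finite list, so that finite consequence with any set of designated values is covered as well. The calculus uses a finite amount of information about the sets and the class. We prove that this information always exists, but do not claim that it can be computed from an arbitrary description of them. We also classify the resulting problems (Theorem \ref{t:class}), and show that for some $\K$ no countably branching calculus of Borel complexity handles infinite sets of formulas (Theorem \ref{t:inf}).

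The complexity bounds known to us concern intervals of truth values. Validity in BL is coNP-complete (see \cite{BHMV}, \cite{BM}). Hanikov\'a obtained such bounds for logics with an involutive negation \cite{Han03}; see also her survey \cite{Han11}. Castro \cite{Castro} treats interval bounds on formulas for the three basic t-norms. For G\"odel logic with an involution, Coniglio, Esteva, Gispert and Godo \cite{CEGG} use automorphisms to compare the designated sets $[a,1]$ and $(a,1]$. From these works we take the method of guessing the order of the values of subformulas and their distribution among components, and the observation that an independent involution constrains only this order. Tableaux with linear constraints go back to H\"ahnle \cite{Hahnle}. What is new here is the reduction of an arbitrary $\K$ to a finite profile, the results that follow from it, and the failure of any such reduction for infinite sets of formulas.

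Section \ref{s:dec} recalls the decomposition theorem in the form we need. Section \ref{s:tab} defines the calculus, and Section \ref{s:ex} illustrates it. Section \ref{s:fin} proves the main result and its consequences. Section \ref{s:inf} deals with infinite sets of formulas, and Section \ref{s:con} concludes.

\section{Decomposition theorem}\label{s:dec}

\begin{definition}
A \emph{rescaling} is an increasing bijection $h$ of $[0,1]$. It is \emph{symmetric} if $h(1-x)=1-h(x)$ for all $x$. For a continuous t-norm $\star$ put $x\star^h y=h(h^{-1}(x)\star h^{-1}(y))$. A \emph{closed class} is a non-empty class $\C$ of continuous t-norms such that $\star^h\in\C$ for every $\star\in\C$ and every rescaling $h$.
\end{definition}

A rescaling $h$ is a homeomorphism. It carries $\star$ and its residuum to $\star^h$ and its residuum, and it preserves $0,1,\min,\max$ and the truth function of $\triangle$. Hence, by induction on $\varphi$,
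\begin{equation}\label{e:resc}
(h\circ V)_{\star^h}(\varphi)=h(V_\star(\varphi))\qquad\text{if $h$ is symmetric.}
\end{equation}
The \L ukasiewicz t-norm is $\max\{0,x+y-1\}$, and the Product t-norm is $xy$.

\begin{theorem}[Decomposition theorem \cite{Hajek}, \cite{MS}]\label{t:dec}
An operation $\star$ on $[0,1]$ is a continuous t-norm iff there are at most countably many intervals $[a_\iota,b_\iota]\subseteq[0,1]$ with non-empty, pairwise disjoint interiors, increasing bijections $f_\iota:[a_\iota,b_\iota]\to[0,1]$, and operations $\star_\iota$, each of them the \L ukasiewicz or the Product t-norm, such that
\[
x\star y=\begin{cases}
f_\iota^{-1}(f_\iota(x)\star_\iota f_\iota(y))&\text{if }x,y\in[a_\iota,b_\iota],\\
\min\{x,y\}&\text{if there is no such }\iota.
\end{cases}
\]
\end{theorem}

The intervals are called \emph{components}. We call $\star$ \emph{affine} if all the $f_\iota$ can be taken affine. Only this case is included in the statement of the theorem in \cite{Kul}. The choice of the $f_\iota$ is immaterial for validity in BL, but it is known to matter in the presence of $\inv$ (see \cite{HS}).

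We fix a decomposition of each $\star$ and turn it into a partition of $[0,1]$. This is essentially the decomposition into Wajsberg hoops of \cite{AM}.

\begin{definition}
The \emph{blocks} of $\star$, their \emph{types} $L,P,G$, and the \emph{coordinate} $g(x)$ of a point $x$ are as follows.
\begin{description}
\item[$L$.] A \L ukasiewicz component gives the block $[a_\iota,b_\iota)$, on which $g=1-f_\iota$.
\item[$P$.] A Product component gives the block $(a_\iota,b_\iota)$, on which $g=-\ln f_\iota$.
\item[$G$.] Each remaining point $x\in[0,1]$ gives the block $\{x\}$, and $g(x)=1$.
\end{description}
Put $D_L=(0,1]$, $D_P=(0,\infty)$ and $D_G=\{1\}$.
\end{definition}

The blocks are disjoint intervals, so they are linearly ordered. On a block of type $w$, the map $g$ is a decreasing bijection onto $D_w$. The set $\{1\}$ is a block of type $G$. The block of $0$ has type $L$ or $G$, and $g(0)=1$.

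\begin{lemma}\label{l:block}
Let $x,y\in[0,1]$.
\begin{enumerate}
\item $x\Rightarrow y=1$ iff $x\le y$.
\item If $x,y$ lie in different blocks, then $x\star y=\min\{x,y\}$. If also $x>y$, then $x\Rightarrow y=y$.
\item If $x,y$ lie in one block $B$, then $x\star y\in B$. Its coordinate is $g(x)+g(y)$ if $B$ has type $P$, and $\min\{1,g(x)+g(y)\}$ otherwise. If also $x>y$, then $x\Rightarrow y$ lies in $B$ and has coordinate $g(y)-g(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds because $x\star1=x$. The endpoints of a component act on it as zero and unit. If two points of different blocks share a component, one of them is an endpoint of it, so their product is their minimum. A point of type $G$ is interior to no component, so it is idempotent. The other statements about $\star$ are Theorem \ref{t:dec} written in coordinates.

Let $x>y$ lie in different blocks. Then $x\star y=y$. For $z>y$, the product $x\star z$ either equals $\min\{x,z\}$ or lies in the block of $x$, and so exceeds $y$. Thus $x\Rightarrow y=y$.

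Let $x>y$ lie in $B$, which then has type $L$ or $P$. Take $z_0\in B$ with $g(z_0)=g(y)-g(x)$, so that $x\star z_0=y$. Let $z>z_0$. If $z\in B$, then $g(x\star z)\le g(x)+g(z)<g(y)$. Otherwise $x\star z=x$. In both cases $x\star z>y$, so $x\Rightarrow y=z_0$. \qed
\end{proof}

\begin{definition}
For a closed class $\C$, let $W(\C)$ be the set of words $w_0\dots w_d$ over $\{L,P,G\}$ for which some $\star\in\C$ has blocks $B_0<\dots<B_d$, not necessarily adjacent, of types $w_0,\dots,w_d$, with $0\in B_0$ and $B_d=\{1\}$.
\end{definition}

For the class of all continuous t-norms, $W(\C)=\{L,G\}\{L,P,G\}^*G$. To realise $w_0\dots w_d$, make $[l/d,(l+1)/d]$ a component of type $w_l$ for each $l<d$ with $w_l\ne G$, and take $B_l=\{l/d\}$ when $w_l=G$. The isomorphism classes of the \L ukasiewicz and Product t-norms give $\{LG\}$ and $\{GG,GPG\}$. The next lemma covers all other classes. It is akin to the finiteness results of \cite{Han14} on varieties generated by continuous t-norms.

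\begin{lemma}\label{l:reg}
For every closed class $\C$, the language $W(\C)$ is regular.
\end{lemma}

\begin{proof}
For $w\in\{L,G\}$, the set $M_w=\{v:wvG\in W(\C)\}$ is closed under deleting letters. By Higman's theorem \cite{Higman}, every set of words over a finite alphabet has only finitely many minimal elements in the subsequence order. Applied to the complement of $M_w$, this shows that $M_w$ is defined by finitely many forbidden subsequences. So $M_w$ is regular, and so is $W(\C)=LM_LG\cup GM_GG$. \qed
\end{proof}

\section{Finite $\K$-tableau for a set of formulas}\label{s:tab}

Fix a closed class $\C$ and arbitrary sets $\K_1,\dots,\K_s\subseteq[0,1]$. A \emph{signed formula} is a pair $(\psi,\sigma)$ with $1\le\sigma\le s$. A model \emph{satisfies} it if $V_\star(\psi)\in\K_\sigma$. A set of signed formulas is \emph{satisfiable over $\C$} if one model with $\star\in\C$ satisfies all its members. For $s=1$ we omit the sign and recover $\K$-satisfiability.

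Put $\sg(x)=\{\sigma:x\in\K_\sigma\}$. The connective $\inv$ ties $x$ to $1-x$, so we treat these points together. The \emph{colour} of $x\in[0,\frac12]$ is
\[
\kappa(x)=(\sg(x),\sg(1-x)).
\]
There are at most $4^s$ colours. Call an open interval $J\subseteq[0,\frac12]$ \emph{full} if every finite sequence of colours from $\kappa(J)$ equals $(\kappa(x_1),\dots,\kappa(x_k))$ for some $x_1<\dots<x_k$ in $J$. The set $\K$ may have uncountably many components, but finitely many full intervals always suffice.

\begin{lemma}\label{l:part}
There are points $0=t_0<\dots<t_m=\frac12$ such that every interval $(t_{i-1},t_i)$ is full.
\end{lemma}

\begin{proof}
Let $0<x\le\frac12$. The finite sets $\kappa((u,x))$ shrink as $u$ increases to $x$, so they are all equal once $u$ is close enough to $x$. For such $u$, every colour occurring in $(u,x)$ occurs there arbitrarily close to $x$. Any sequence of these colours can then be realised by choosing points from left to right, so $(u,x)$ is full. Likewise, if $0\le x<\frac12$, then $(x,v)$ is full for all $v>x$ close enough to $x$; here the points are chosen from right to left.

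Let $T$ be the set of $t\in[0,\frac12]$ for which there are $0=t_0<\dots<t_m=t$, $m\ge0$, with all $(t_{i-1},t_i)$ full. Then $0\in T$. Let $x=\sup T$. If $x\notin T$, there is $u\in T$ with $u<x$ and $(u,x)$ full, which gives $x\in T$ after all. If $x<\frac12$, a full interval $(x,v)$ gives $v\in T$ with $v>x$, which is impossible. Hence $\frac12\in T$. \qed
\end{proof}

\begin{definition}[Profile]
Fix points as in Lemma \ref{l:part}. The \emph{cells} are $Z_{2i}=\{t_i\}$ and $Z_{2i-1}=(t_{i-1},t_i)$. The \emph{profile} is the sequence $(A_0,\dots,A_{2m})$, where $A_e=\kappa(Z_e)$.

Let $n\ge1$. A sequence $(S_0,\dots,S_{2n})$ of subsets of $\{1,\dots,s\}$ is \emph{admissible} if there are integers $0=e_0\le\dots\le e_n=2m$, with no even number repeated, such that $(S_i,S_{2n-i})\in A_{e_i}$ for $0\le i\le n$. A \emph{grid of order $n$} is a sequence $0=x_0<\dots<x_{2n}=1$ with $x_{2n-i}=1-x_i$ for all $i$.
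\end{definition}

\begin{lemma}\label{l:grid}
A sequence $(S_0,\dots,S_{2n})$ is admissible iff some grid of order $n$ has $\sg(x_i)=S_i$ for all $i$.
\end{lemma}

\begin{proof}
Given a grid, let $e_i$ be the index of the cell containing $x_i$, for $i\le n$. No even index is repeated, since even cells are singletons.

Conversely, let $e_0,\dots,e_n$ witness admissibility. If $e_i$ is even, let $x_i$ be the point of $Z_{e_i}$. For odd $e$, the indices $i$ with $e_i=e$ are consecutive, and fullness of $Z_e$ gives increasing points $x_i\in Z_e$ of colours $(S_i,S_{2n-i})$. Then $0=x_0<\dots<x_n=\frac12$. Putting $x_{2n-i}=1-x_i$ gives the required grid. \qed
\end{proof}

The tableau will record the value of a formula only by its position in a grid. Arithmetic is done separately, on unknowns $u_i$ that stand for the coordinates of the grid points.

\begin{definition}[Frame]
A \emph{frame of order $n$} consists of an admissible sequence $(S_0,\dots,S_{2n})$, a partition of $\{0,\dots,2n\}$ into non-empty intervals $I_0<\dots<I_d$, and a word $w_0\dots w_d\in W(\C)$. The members of $I_l$ have \emph{type} $w_l$. We write $i\approx j$ if $i$ and $j$ lie in the same $I_l$. The \emph{constraints of the frame} are
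\[
u_0=1,\qquad u_i\in D_{w_l}\ \ (i\in I_l),\qquad u_i>u_{i+1}\ \ (i\approx i+1),
\]
where $u_i\in D_{w_l}$ stands for $0<u_i\le1$, $0<u_i$ or $u_i=1$. A \emph{labelled formula} is an expression $\varphi:i$ with $0\le i\le2n$.
\end{definition}

\begin{definition}[Tableau]
Let $\Psi$ be a finite set of signed formulas. A \emph{tableau of order $n$} for $\Psi$ is a tree with root $\Psi$, fully expanded by the rules below. Every successor contains its predecessor together with the items that the rule adds.

\medskip\noindent\textbf{Frame Rule.} The root has one successor for each frame of order $n$. It adds the frame and its constraints.

\medskip\noindent A node is \emph{contradictory} if it contains $\bot$, or one formula with two different labels, or $\bar0:i$ with $i\ne0$, or $\bar1:i$ with $i\ne2n$. Such a node is a leaf. At any other node below the root, we choose a signed formula or a compound labelled formula not yet expanded on the branch. If there is none, the node is a leaf. Otherwise it has one successor for each alternative allowed by the relevant rule, with all labels ranging over $\{0,\dots,2n\}$. If no alternative is allowed, there is one successor, which adds $\bot$.

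\medskip\noindent\textbf{Sign Rule.} For $(\psi,\sigma)$, add $\psi:i$, where $\sigma\in S_i$.

\medskip\noindent\textbf{Rule $(\inv)$.} For $\inv\varphi:i$, add $\varphi:2n-i$.

\medskip\noindent\textbf{Rule $(\triangle)$.} For $\triangle\varphi:i$, add $\varphi:j$, where either $i=j=2n$, or $i=0$ and $j<2n$.

\medskip\noindent\textbf{Rules $(\wedge)$, $(\vee)$.} For $\varphi\wedge\psi:i$, add $\varphi:j$ and $\psi:k$, where $i=\min\{j,k\}$. For $\vee$ use $\max$.

\medskip\noindent\textbf{Rule $(\&)$.} For $\varphi\,\&\,\psi:i$, add $\varphi:j$ and $\psi:k$ according to one of these subrules.
\begin{description}
\item[min.] $j\not\approx k$ and $i=\min\{j,k\}$.
\item[Sum.] $i\approx j\approx k$. Add also $u_i=u_j+u_k$.
\item[Bottom.] $i\approx j\approx k$, of type $L$ or $G$. Add also $u_i=1$ and $u_j+u_k\ge1$.
\end{description}

\noindent\textbf{Rule $(\to)$.} For $\varphi\to\psi:i$, add $\varphi:j$ and $\psi:k$ according to one of these subrules.
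\begin{description}
\item[Top.] $j\le k$ and $i=2n$.
\item[min.] $j>k$, $j\not\approx k$ and $i=k$.
\item[Difference.] $j>k$ and $i\approx j\approx k$. Add also $u_i=u_k-u_j$.
\end{description}
\end{definition}

\begin{definition}
A branch is \emph{open} if its leaf is not contradictory and the constraints in the leaf have a real solution. A tableau is \emph{open} if one of its branches is open.
\end{definition}

\section{Example}\label{s:ex}

We follow one open branch. A small order is enough for this, since an open branch of any order yields a model (Theorem \ref{t:main}).

\begin{example}\label{ex}
Let $\K=\{1/k:k\ge1\}$, let $\C$ contain all continuous t-norms, and let
\[
\Psi=\{\triangle(q\leftrightarrow\inv q),\ \ \triangle(q\leftrightarrow\neg q),\ \ \inv\triangle(\inv p\to\neg p),\ \ p\}.
\]
For this $\K$ the first rule of \cite{Kul} has $2^{\aleph_0}$ successors. Write $+$ for membership of $\K$ and $-$ for non-membership. Both colours of $(0,\frac12)$ occur arbitrarily close to $0$, so this interval is full. A profile is
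\[
A_0=\{(-,+)\},\qquad A_1=\{(+,-),(-,-)\},\qquad A_2=\{(+,+)\}.
\]
Take $n=3$.
\begin{description}
\item[(1)] Frame Rule. Choose the sequence $(-,+,+,+,-,-,+)$, the intervals $\{0,\dots,5\}$ and $\{6\}$, and the word $LG$. The constraints are $1=u_0>\dots>u_5>0$ and $u_6=1$.
\item[(2)] Sign Rule. Give the first three formulas the label $6$, and add $p:1$.
\item[(3)] Rules $(\triangle)$, $(\wedge)$ and $(\to)$ Top, applied to the first two formulas. Add $q:3$, $\inv q:3$ and $\neg q:3$. Rule $(\inv)$ returns $q:3$.
\item[(4)] Rule $(\to)$ Difference for $\neg q:3$. Add $\bar0:0$ and $u_3=u_0-u_3$.
\item[(5)] Rules $(\inv)$ and $(\triangle)$ for the third formula. Add $\triangle(\inv p\to\neg p):0$ and $\inv p\to\neg p:5$.
\item[(6)] Rule $(\to)$ Difference. Add $\inv p:5$, $\neg p:4$ and $u_5=u_4-u_5$. Rule $(\inv)$ returns $p:1$.
\item[(7)] Rule $(\to)$ Difference for $\neg p:4$. Add $u_4=u_0-u_1$.
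\end{description}
The constraints have the solution $(u_0,\dots,u_6)=(1,\frac34,\frac58,\frac12,\frac14,\frac18,1)$, so the branch is open. Let $\star$ be the \L ukasiewicz t-norm, and let $h$ be the piecewise linear rescaling with $h(1-u_i)=i/6$ for $i\le5$. Under $\star^h$, with $V(p)=\frac16$ and $V(q)=\frac12$, the formulas of $\Psi$ have the values $1,1,1,\frac16$.

No affine t-norm gives a model of $\Psi$. Since $0\notin\K$, the first two formulas force $V(q)=\frac12$ and $(\frac12\Rightarrow0)=\frac12$. By Lemma \ref{l:block}, the points $0$ and $\frac12$ then lie in a block $[0,b)$ of type $L$, and $g(\frac12)=\frac12$. In the affine case $g(x)=1-x/b$, so $b=1$ and the t-norm is the \L ukasiewicz t-norm. Then $\neg$ and $\inv$ agree, and the third formula has the value $0$.
\end{example}

\section{Finite $\K$-satisfiability}\label{s:fin}

\begin{theorem}\label{t:main}
Let $\K_1,\dots,\K_s\subseteq[0,1]$ be arbitrary and let $\C$ be a closed class. Let $\Psi$ be a finite set of signed formulas with $N$ distinct subformulas in all, and let $\mathcal T$ be a tableau of order $n$ for $\Psi$.
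\begin{enumerate}
\item $\mathcal T$ is finite, its nodes are finite, and each branch has at most $|\Psi|+N+1$ rule applications.
\item If $\mathcal T$ is open, then $\Psi$ is satisfiable over $\C$.
\item If $\Psi$ is satisfiable over $\C$ and $n\ge N+1$, then $\mathcal T$ is open.
\end{enumerate}
For fixed $\K_1,\dots,\K_s$ and $\C$, satisfiability over $\C$ of finite sets of signed formulas is in NP.
\end{theorem}

\begin{proof}
(1) There are finitely many frames of order $n$, and every other rule has finitely many alternatives. Each application adds finitely many items. A non-contradictory node gives a subformula at most one label. So after the Frame Rule each signed formula and each subformula is expanded at most once on a branch.

(2) Take an open branch, its frame, and a solution $(u_i)$ of its constraints. By Lemma \ref{l:grid} there is a grid $(x_i)$ with $\sg(x_i)=S_i$. Let $\star\in\C$ and $B_0<\dots<B_d$ witness that the word of the frame is in $W(\C)$. For $i\in I_l$, let $y_i$ be the point of $B_l$ with $g(y_i)=u_i$. It exists because $u_i\in D_{w_l}$. The other constraints of the frame, together with $g(0)=1$ and $B_d=\{1\}$, give
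\[
0=y_0<y_1<\dots<y_{2n}=1.
\]
Let $h$ be the piecewise linear rescaling with $h(y_i)=x_i$. It need not be symmetric. Put $\ast=\star^h$, which belongs to $\C$. Put $V(p)=x_i$ if $p:i$ is in the leaf, and $V(p)=0$ if $p$ has no label there.

We show by induction on $\theta$ that $V_\ast(\theta)=x_i$ whenever $\theta:i$ is in the leaf. For atoms and constants this holds because the leaf is not contradictory. A compound $\theta:i$ has been expanded, so the induction hypothesis applies to the labelled formulas added by its rule. The case of $\inv$ follows from $x_{2n-i}=1-x_i$. The cases of $\triangle,\wedge,\vee$ follow from $0=x_0<\dots<x_{2n}=1$.

Let $\theta=\varphi\,\&\,\psi$, expanded to $\varphi:j$ and $\psi:k$. We claim that $y_j\star y_k=y_i$. For the subrule min this is Lemma \ref{l:block}(2). For Sum and Bottom, the points $y_j\star y_k$ and $y_i$ lie in the same block and have the same coordinate, by Lemma \ref{l:block}(3). Here, for Sum in type $L$ or $G$, we use $u_j+u_k=u_i\le1$. Hence
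\[
V_\ast(\theta)=x_j\ast x_k=h(y_j\star y_k)=x_i.
\]
Let $\theta=\varphi\to\psi$, expanded to $\varphi:j$ and $\psi:k$. The three subrules give $(y_j\Rightarrow y_k)=y_i$ by the three items of Lemma \ref{l:block}. Since $h$ carries $\Rightarrow$ to the residuum of $\ast$, again $V_\ast(\theta)=x_i$. This completes the induction.

For each $(\psi,\sigma)\in\Psi$ the leaf contains some $\psi:i$ with $\sigma\in S_i=\sg(x_i)$. Thus $V_\ast(\psi)=x_i\in\K_\sigma$.

(3) Let $(\star,V)$ satisfy $\Psi$, with $\star\in\C$. As $v$ ranges over the values of the subformulas, at most $N\le n-1$ of the numbers $\min\{v,1-v\}$ lie in $(0,\frac12)$. Enlarge them to exactly $n-1$ points of $(0,\frac12)$, and add $0$, $\frac12$ and all reflections in $\frac12$. This gives a grid $(x_i)$ of order $n$ that contains the value of every subformula.

Put $S_i=\sg(x_i)$. Group the indices $i$ according to the block of $x_i$, and take the word of the types of these blocks. By Lemma \ref{l:grid} and the definition of $W(\C)$, this is a frame. The numbers $u_i=g(x_i)$ satisfy its constraints.

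Call a node with this frame \emph{correct} if it does not contain $\bot$, these numbers satisfy its constraints, and $V_\star(\theta)=x_i$ for all $\theta:i$ in it. The successor of the root with this frame is correct, and no correct node is contradictory. Suppose that a rule is applied at a correct node. Label the formulas to be added by the indices of their actual values. This alternative is allowed for the Sign Rule because the model satisfies $\Psi$, and for $\inv,\triangle,\wedge,\vee$ by their truth functions. For $\&$ and $\to$, Lemma \ref{l:block} provides a subrule whose conditions and constraints hold. In particular, for $\&$ within one block we use Sum if the type is $P$ or $u_j+u_k\le1$, and Bottom otherwise. So every correct node that is not a leaf has a correct successor. By (1) we reach a correct leaf, and its branch is open.

For the last assertion take $n=N+1$. Guess a frame, with the numbers $e_i$ witnessing admissibility, and guess a branch. The profile is a fixed finite object, and $W(\C)$ is recognised by a fixed finite automaton (Lemma \ref{l:reg}). So the guess has polynomial size and can be checked in polynomial time. The leaf contains $O(n)$ linear constraints with bounded integer coefficients. Replace each strict inequality $a>b$ by $a\ge b+\varepsilon$, and test whether the maximum of $\varepsilon$ subject to these constraints and $0\le\varepsilon\le1$ exists and is positive. This is linear programming, which takes polynomial time \cite{Kha}. \qed
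\end{proof}

The same algorithm works if the profile is part of the input. In particular, the problem stays in NP if the input specifies $\K$ as a finite union of intervals with rational endpoints. One takes for the $t_i$ the points $0$ and $\frac12$ and those endpoints and reflected endpoints that lie between them. The colour is then constant on each cell.

For a finite set $\Gamma$ of formulas, write $\Gamma\models_\K\varphi$ if every model with $\star\in\C$ that gives all members of $\Gamma$ values in $\K$ also gives $\varphi$ a value in $\K$. When $\{0,1\}\not\subseteq\K$, put
\[
\gamma_\K(\chi,\varphi)=\begin{cases}\chi\wedge\varphi&\text{if }0\notin\K,\\ \inv\chi\vee\varphi&\text{otherwise.}\end{cases}
\]
If $\chi$ has the value $0$ or $1$, then $\gamma_\K(\chi,\varphi)$ has a value in $\K$ iff $\chi$ has the value $1$ and $\varphi$ has a value in $\K$.

\begin{corollary}\label{c:np}
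Fix a closed class $\C$ and a set $\K\subseteq[0,1]$.
\begin{enumerate}
\item If $\K=\emptyset$, no non-empty set is $\K$-satisfiable over $\C$. If $\{0,1\}\subseteq\K$, every set is. In all other cases, $\K$-satisfiability over $\C$ of finite sets is NP-complete, already for single formulas.
\item If $\emptyset\ne\K\ne[0,1]$, the relation $\models_\K$ is coNP-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The first case is clear. In the second, assign $0$ to all atoms, so that all values lie in $\{0,1\}$. In the remaining cases only hardness is left to prove. Given a classical formula $\beta$ built by conjunction, disjunction and negation, obtain $\chi$ by replacing each atom $p$ by $\triangle p$ and negation by $\inv$. For a new atom $r$, the formula $\gamma_\K(\chi,r)$ is $\K$-satisfiable over $\C$ iff $\beta$ is classically satisfiable.

(2) Let $\K'=[0,1]\setminus\K$. The upper bound is Theorem \ref{t:main} for the pair $\K,\K'$. If some $c\in\{0,1\}$ is not in $\K$, then $\Gamma\models_\K\bar c$ iff $\Gamma$ is not $\K$-satisfiable over $\C$. Otherwise $\K'$ is non-empty and omits $0$, and $\emptyset\models_\K\varphi$ iff $\varphi$ is not $\K'$-satisfiable over $\C$. In both cases (1) gives hardness. \qed
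\end{proof}

\begin{remark}
Closure under isomorphism cannot be dropped. Over the affine t-norms the problem is undecidable for some $\K$. Let $A\subseteq\{2,3,\dots\}$ be undecidable, and put $\K=\{1\}\cup\{1-1/k:k\in A\}$. Over these t-norms, the first two formulas of Example \ref{ex} force the \L ukasiewicz t-norm. For $k\ge2$ add $p$ and $\triangle(p^{k-1}\leftrightarrow\inv p)$, where the power refers to $\&$. The latter formula forces $V(p)=1-1/k$. So the four formulas are $\K$-satisfiable over the affine t-norms iff $k\in A$.
\end{remark}

We now compare different sets of truth values. Let $\Sat_\C(\K)$ be the family of finite sets that are $\K$-satisfiable over $\C$. Write $\K\preceq\K'$ if every finite subset of $\K$ is mapped into $\K'$ by some symmetric rescaling.

\begin{theorem}\label{t:class}
Let $\C$ be a closed class and $\K,\K'\subseteq[0,1]$.
\begin{enumerate}
\item $\Sat_\C(\K)\subseteq\Sat_\C(\K')$ iff $\{0,1\}\subseteq\K'$ or $\K\preceq\K'$.
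\item There is a decidable set $\K^*$ of rationals, determined by a profile of $\K$, with $\Sat_\C(\K)=\Sat_\C(\K^*)$.
\item As $\K$ varies, there are exactly $\aleph_0$ families $\Sat_\C(\K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The condition is sufficient by Corollary \ref{c:np}(1) and equation (\ref{e:resc}). Conversely, assume the inclusion and $\{0,1\}\not\subseteq\K'$. Let $F\subseteq\K$ be finite and non-empty, and take a grid $x_0,\dots,x_{2n}$ containing $F$. The formula
\[
\chi=\triangle(p_0\leftrightarrow\bar0)\wedge\bigwedge_{i<2n}\inv\triangle(p_{i+1}\to p_i)\wedge\bigwedge_{i\le2n}\triangle(p_{2n-i}\leftrightarrow\inv p_i)
\]
has the value $1$ if the values of $p_0,\dots,p_{2n}$ form a grid, and $0$ otherwise. The set $\{\gamma_{\K'}(\chi,p_i):x_i\in F\}$ is $\K$-satisfied by $V(p_i)=x_i$, under any t-norm in $\C$. So it is $\K'$-satisfiable, and there is a grid $(x'_i)$ of order $n$ with $x'_i\in\K'$ whenever $x_i\in F$. The piecewise linear rescaling with $x_i\mapsto x'_i$ is symmetric and maps $F$ into $\K'$.

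(2) Let $(A_0,\dots,A_{2m})$ be a profile of $\K$. We mark and colour some rationals in $[0,\frac12]$. For $0\le i\le m$, mark $\frac{i}{2m}$ with the unique colour in $A_{2i}$. For $1\le i\le m$, mark the points $\frac{i}{2m}-\frac1{2mk}$, $k=2,3,\dots$, cyclically with the colours in $A_{2i-1}$. Let $\K^*$ consist of the marked points $x$ whose colour has a non-empty first entry, and the points $1-x$ for marked $x$ whose colour has a non-empty second entry. This set is decidable.

By fullness, any finite set of marked points has a strictly increasing map into the corresponding cells $Z_e$ under which each point goes to a point of its colour. Conversely, any finite subset of $[0,\frac12]$, coloured by $\kappa$, has such a map into the marked points, since every colour recurs infinitely often in the relevant increasing sequence. Include $0$ and $\frac12$ in these finite sets, and extend the maps piecewise linearly and symmetrically. This shows that $\K^*\preceq\K\preceq\K^*$, and (1) applies.

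(3) There are countably many profiles, so (2) gives the upper bound. By (1), finite subsets of $(0,\frac12)$ of different sizes give different families. \qed
\end{proof}

\section{Infinite $\K$-satisfiability}\label{s:inf}

Finite sets of formulas detect only a profile of $\K$. We now show that infinite sets can detect an arbitrary subset of a Cantor set. In this section all continuous t-norms are allowed. We regard sets of formulas as points of the space $\{0,1\}^{\mathcal F}$, where $\mathcal F$ is the countable set of formulas.

\begin{theorem}\label{t:inf}
Let $X$ be the middle-third Cantor set on $[\frac18,\frac38]$. There is a Borel map $z\mapsto\Psi_z$ from $X$ to sets of formulas with the following property. For every $A\subseteq X$ there is $\K\subseteq[0,1]$ such that, for all $z\in X$,
\[
\Psi_z\text{ is $\K$-satisfiable}\quad\text{iff}\quad z\in A.
\]
Consequently, as $\K$ varies, there are $2^{2^{\aleph_0}}$ different families of $\K$-satisfiable sets, and some of them are not analytic.
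\end{theorem}

\begin{proof}
Let $U_1,U_2,\dots$ be the components of $(0,\frac12)\setminus X$. In $U_k$ choose $k$ pairwise disjoint closed intervals of positive length. Let $R$ be the union of all the chosen intervals, and let $R'=(0,\frac12)\setminus(R\cup X)$. Let $E$ consist of $X$ and the endpoints of the chosen intervals. Every neighbourhood of a point of $X$ contains some $U_k$, so we have:
\begin{description}
\item[(a)] each point of $(0,\frac12)\setminus E$ has a neighbourhood contained in $R$ or in $R'$;
\item[(b)] each neighbourhood of a point of $E$ contains a non-empty open interval inside $R$ and one inside $R'$;
\item[(c)] $X$ is the set of non-isolated points of $E$, and $|E\cap U_k|=2k$.
\end{description}
Let $Q$ be the set of dyadic rationals in $[0,1]$. Take distinct atoms $r$ and $p_q$, $q\in Q$. With $q,q'$ ranging over $Q$, the set $\Psi_z$ consists of:
\begin{description}
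\item[(i)] $\triangle(p_0\leftrightarrow\bar0)$, all $\triangle(\inv p_q\leftrightarrow p_{1-q})$, all $\triangle((p_q\,\&\,p_{q'})\leftrightarrow p_{\max\{0,q+q'-1\}})$, and $\inv\triangle(p_{q'}\to p_q)$ for $q<q'$;
\item[(ii)] $p_q$ for $q\in R$, and $\inv p_q$ for $q\in R'$;
\item[(iii)] the atom $r$, the formulas $\triangle(p_q\to r)$ for $q<z$, and $\triangle(r\to p_q)$ for $q>z$.
\end{description}
For each formula $\varphi$, the set $\{z:\varphi\in\Psi_z\}$ is open in $X$, so the map is Borel. Given $A$, put
\[
M=R\cup A,\qquad \K=M\cup\{1-x:x\in(0,\tfrac12)\setminus M\}\cup\{1\}.
\]
If $z\in A$, then the \L ukasiewicz t-norm with $V(p_q)=q$ and $V(r)=z$ gives all members of $\Psi_z$ values in $\K$.

Conversely, suppose that $(\star,V)$ does so, and put $v(q)=V(p_q)$. Since $0\notin\K$, the formulas in (i) have the value $1$. So $v$ is strictly increasing, $v(0)=0$, $v(1-q)=1-v(q)$, and $v(q)\star v(q')=v(\max\{0,q+q'-1\})$.

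\medskip\noindent\emph{Claim 1. The map $v$ extends to a symmetric rescaling $h$.}

For $q<1$, some $\star$-power of $v(q)$ is $0$. Blocks are closed under $\star$, so $v(q)$ lies in the block of $0$. This block has more than one point, so it is $[0,b)$ and has type $L$. Put $f(t)=g(v(1-t))$ for $t\in Q\setminus\{0\}$. Then $f(1)=1$, $f(t)<1$ for $t<1$, and by Lemma \ref{l:block}
\[
f(t+t')=\min\{1,f(t)+f(t')\}\qquad(t+t'\le1).
\]
Thus $f(t+t')=f(t)+f(t')$ when $t+t'<1$. It follows that $f(t)=\lambda t$ for dyadic $t<1$, where $\lambda=2f(\frac12)$. As $f(t)<1$ for all these $t$, we have $\lambda\le1$. As $1=f(1)=\min\{1,\lambda\}$, we have $\lambda=1$.

For $x\in[0,1)$ let $h(x)$ be the point of $[0,b)$ with coordinate $1-x$. Then $h$ is an increasing bijection from $[0,1)$ onto $[0,b)$, hence continuous, and it agrees with $v$ on $Q\setminus\{1\}$. Letting $q$ decrease to $0$ in $h(1-q)=1-h(q)$ gives $b=1$. Put $h(1)=1$. Symmetry follows by continuity, and Claim 1 is proved.

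\medskip
In particular, $h$ maps $(0,\frac12)$ onto itself. By (ii) and the definition of $\K$,
\begin{equation}\label{e:col}
h(Q\cap R)\subseteq M,\qquad h(Q\cap R')\cap M=\emptyset.
\end{equation}

\noindent\emph{Claim 2. The map $h$ fixes every point of $X$.}

Note that $R\subseteq M$ and $R'\cap M=\emptyset$. If $x\in E$, then by (b) and (\ref{e:col}) every neighbourhood of $h(x)$ meets both $M$ and its complement. So $h(x)\in E$ by (a). If $x\in(0,\frac12)\setminus E$, then by (a) and (\ref{e:col}) the point $h(x)$ has a neighbourhood in which $M$ or its complement is dense. So $h(x)\notin E$ by (b). Therefore $h(E)=E$.

By (c), $h(X)=X$, so $h$ permutes the $U_k$. Counting the points of $E$ in them gives $h(U_k)=U_k$ for all $k$. Being increasing, $h$ fixes the endpoints of each $U_k$. Those endpoints that lie in $X$ are dense in $X$, and Claim 2 follows.

\medskip
By (iii) and the continuity of $h$, we have $V(r)=h(z)=z$, and this value is in $\K$. Hence $z\in\K\cap X=A$.

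Different sets $A$ give different families, which proves the count. Finally, Borel preimages of analytic sets are analytic \cite{Kechris}. So a non-analytic $A$ gives a non-analytic family. \qed
\end{proof}

Suppose that a calculus assigns to each $\Psi$ a tree of finite sequences of natural numbers, representing the nodes that are not closed, and accepts $\Psi$ iff this tree has an infinite branch. A finite open branch can be prolonged by repetition. If the tree depends on $\Psi$ in a Borel way, for instance computably relative to a fixed oracle, then the accepted sets form an analytic family \cite{Kechris}. By Theorem \ref{t:inf}, there is a $\K$ for which no such calculus is sound and complete.

\section{Conclusion and further research}\label{s:con}

For finite sets of formulas, an arbitrary set of truth values can be replaced by a finite profile, and an arbitrary closed class of continuous t-norms by a regular language. The resulting tableau is finite, and it places $\K$-satisfiability in NP for each fixed $\K$ and class.

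The conclusion of \cite{Kul} considers the weak and strong consistency degrees of $\Psi$. These are the greatest $r$ for which $\Psi$ is $[r,1]$-satisfiable, respectively $\{r\}$-satisfiable. Every $r\notin\{0,\frac12,1\}$ is moved upwards by some symmetric rescaling. So by (\ref{e:resc}), over a closed class these degrees can only be $0$, $\frac12$ or $1$ when they exist. For finite $\Psi$, their existence and values are found by running the tableau for $r=0,\frac14,\frac12,\frac34,1$.

We leave two questions open. The first is whether the present rules extend to a natural countably branching calculus for infinite sets of formulas when $\K$ is Borel, which Theorem \ref{t:inf} does not exclude. The second is for which $\K$ the satisfiability of finite sets over the affine t-norms is decidable.

\end{document}
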